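# Disposable Linear Bandits with Shared Items: Two Sides Are Easier Than Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In a disposable linear bandit, selecting an arm uses it up. We study the case in which a selection uses up one item from each of $k$ sides of a market, and with them every other arm that needs one of those items. The learner knows all arms in advance, chooses the order of its selections, and competes with the best feasible set of at most $T$ arms. Mean rewards are linear in dimension $d$ and lie in $[0,1]$, and the noise is sub-Gaussian. For $k\ge3$, $d\ge2$ and $T\ge kd$, we show that the minimax regret is $(kd)^{1/3}T^{2/3}$ up to logarithmic factors. Our main result is that two-sided markets escape this rate: on every bipartite graph, a policy based on matchings and linear programs has expected regret $\tilde O(d^{2/5}T^{3/5})$. Control over the order is essential, since a prescribed order can force regret $\Omega(T^{2/3})$ with two sides. The exact two-sided exponent, which lies in $[1/2,3/5]$, remains open.

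## Introduction

Consider a platform that recommends options $a_1,\dots,a_K\in\mathbb R^d$ one at a time and observes noisy rewards with means $\langle a_i,\theta^*\rangle$, where $\theta^*$ is unknown. Korkut and Li (2021) asked what happens to this linear bandit when no option can be recommended twice. They found that regret $\tilde O(d\sqrt T)$ is still achievable. Their motivating applications were dating platforms and styling services.

In these applications, the thing used up is often shared between options. Pairing two people rules out all other pairings of either person. Shipping a box of clothes rules out every other box containing one of its garments. The platform is then building a single matching or packing, irrevocably, while learning what its parts are worth.

This changes the cost of exploration. If nothing is shared, an arm whose mean is misjudged by $\varepsilon$ costs about $\varepsilon$. If items are shared, errors of size $\varepsilon$ can accumulate along a long chain of substitutions, so one arm from an apparently optimal plan may cost a constant. We ask whether a learner can always find cheaper places to explore.

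**This Paper:** The answer depends on the number $k$ of sides. We assume mean rewards in $[0,1]$, sub-Gaussian noise, and a finite arm set known in advance. The notation $\tilde O$ hides logarithms of $T$, of $K$ and of a norm bound.

1. With two sides and a free choice of order, we achieve expected regret $\tilde O(d^{2/5}T^{3/5})$ on every bipartite graph (Theorem 2). A linear program decides where to explore. It either finds small groups of arms that can be selected together cheaply, or certifies that a random single arm is cheap in an amortized sense. The certificate holds for all plausible parameters at once.
2. With $k\ge3$ sides, no such policy exists. For $d\ge2$ and $T\ge kd$, the minimax regret is $\tilde\Theta((kd)^{1/3}T^{2/3})$ (Theorem 1 and Proposition 2). The hard instances are easy to solve offline, so the obstacle is statistical.
3. If one side must be served in a prescribed order, two sides already force regret $\Omega(T^{2/3})$ in dimension two (Proposition 1).

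We do not determine the exact two-sided rate. Our lower bound for it is only $\Omega(\sqrt{dT})$.

**Previous Work:** The closest work is Korkut and Li (2021), whose model is the case in which no two arms share an item. Single-use arms also appear in Gaucher (2020) and Xu et al. (2022). In these papers, a selection removes only the selected arm.

Bandits with knapsacks (Badanidiyuru, Kleinberg, and Slivkins 2013) allow shared resources, but their guarantees need large budgets. The linear bound of Agrawal and Devanur (2016) assumes budgets above $dT^{3/4}$, and Chzhen et al. (2023) reach budgets near $\sqrt T$. Here every budget is one, and there can be more than $T$ resources.

Matching bandits (Sentenac et al. 2021; Tang, Chen, and Xu 2026) choose a new matching in every round. Johari, Kamble, and Kanoria (2021) learn while matching in a large market with finitely many types. Query-commit matching (Gamlath, Kale, and Svensson 2019) builds one irrevocable matching, but its edges are independent with known distributions, and its guarantees are constant-factor approximations.

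Our analysis adapts spreading metrics (Even et al. 1999), random ball carving (Calinescu, Karloff, and Rabani 2005), and the threshold argument behind the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987). Related decompositions of balanced digraphs appear in Ene et al. (2016).

## Model: Disposable Items

There are $K$ arms and a set of *items*, divided into $k$ *sides*. Each arm has a known feature vector $a\in\mathbb R^d$ and uses one known item from each side. Different arms may have the same features or items. A set of arms is *feasible* if it has at most $T$ members and no two share an item.

The learner selects arms one at a time, keeping the selected set feasible, and may stop at any point. Selecting $a$ reveals the reward $w_a+\eta_a$, where $w_a=\langle a,\theta^*\rangle$. We assume:

1. Bounded vectors: $\|a\|\le L$ and $\|\theta^*\|\le L$, for a known $L\ge1$.
2. Bounded means: $w_a\in[0,1]$.
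3. Independent sub-Gaussian noise: $\mathbb E e^{s\eta_a}\le e^{s^2/2}$ for all real $s$.

For a vector $\mu$ indexed by arms, write $\mu(P)=\sum_{a\in P}\mu_a$. Let $\mathrm{OPT}$ be the maximum of $w(P)$ over feasible sets. A policy $\pi$ that selects the set $S^\pi$ has regret
$$\mathrm{Reg}(\pi)=\mathrm{OPT}-\mathbb E\,w(S^\pi).$$
For $k=2$, arms are edges $e=(u_e,v_e)$ of a bipartite multigraph, with *left* item $u_e$ and *right* item $v_e$.

**Notation:** The following terms refer to the current state of a run.

- A *plan* is a set of unselected arms that can feasibly be added to those already selected. An arm is *available* if it forms a plan by itself.
- $\mathrm{opt}(\mu)$ is the maximum of $\mu(P)$ over plans, and $\mathrm{gap}_\mu(P)=\mathrm{opt}(\mu)-\mu(P)$.
- For a plan $F$, $\mathrm{loss}_\mu(F)$ is the smallest gap of a plan containing $F$.

The loss of $F$ is the old value of $\mathrm{opt}(\mu)$, minus $\mu(F)$, minus the new value after selecting $F$. Losses therefore telescope along a run.

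## Lower Regret Bounds

**Theorem 1.** *Let $k\ge3$, $d\ge2$ and $T\ge kd$. There is a $k$-sided arm set with $K\le2T$, $L=\sqrt d$ and standard Gaussian noise on which every policy has, for some $\theta^*$,*
$$\mathrm{Reg}(\pi)\ge c\,(kd)^{1/3}T^{2/3},$$
*where $c>0$ is a universal constant.*

All our hard instances have the same form. There are $d-1$ *blocks* on disjoint items, each with $N=\lfloor T/(d-1)\rfloor$ *plus* arms and $N$ *minus* arms. In block $i$ their features are $(1,\pm\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector. For an integer $\nu\ge1$, set
$$\varepsilon=\frac1{4\sqrt\nu},\qquad \theta^*=(1/2,\varepsilon\zeta),$$
with $\zeta$ uniform on $\{-1,1\}^{d-1}$. An arm is *good* if its mean is $1/2+\varepsilon$, and *bad* otherwise.

Fix the signs other than $\zeta_i$, and stop the run at its $\nu$-th selection from block $i$, if there is one. The two laws of the stopped run have relative entropy at most $2\varepsilon^2\nu=1/8$. By Pinsker's inequality, every event $E$ determined by the stopped run satisfies
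$$|\mathbb P_{\zeta_i=1}(E)-\mathbb P_{\zeta_i=-1}(E)|\le1/4.\tag{1}$$

*Proof of Theorem 1.* Marcus, Spielman, and Srivastava (2015, Theorem 1.1) show that for every $N$ and $k\ge3$, some union of $k$ perfect matchings between two $N$-element sets has all nontrivial adjacency eigenvalues at most $2\sqrt{k-1}$ in absolute value. Use one such multigraph per block. Its two vertex classes are the plus and minus arms, its edges are the items, and its $j$-th matching belongs to side $j$. Selected arms must form an independent set.

Suppose that $\alpha N$ good and $\alpha'N$ bad arms of a block are selected. No edge joins them. Splitting their indicator vectors into constant and mean-zero parts gives
$$k\alpha\alpha'\le2\sqrt{k-1}\sqrt{\alpha(1-\alpha)\alpha'(1-\alpha')}.$$
Hence
$$1-\alpha-\alpha'\ge\frac{(k-2)^2}{4(k-1)}\alpha\alpha'\ge\frac k{24}\alpha\alpha'.$$
In particular, it is optimal to take all good arms. The regret in the block is
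$$\tfrac N2(1-\alpha-\alpha')+\varepsilon N(1-\alpha+\alpha').$$
This is at least $\varepsilon N/2$ if $\alpha\le1/2$, and at least $k\alpha'N/96$ otherwise.

Take $\nu=\lfloor(N/k)^{2/3}\rfloor$, so that $1\le\nu\le N/2$. Let $E$ be the event that at least $\nu$ arms of the block are selected and at least half of the first $\nu$ are plus arms. Suppose that $E$ holds and $\zeta_i=-1$, or that $E$ fails and $\zeta_i=1$. By (1), this has probability at least $3/8$. It implies that fewer than $\nu$ arms of the block, or at least $\nu/2$ bad ones, are selected. The expected regret in the block is therefore at least
$$\frac38\min\Big\{\frac N{8\sqrt\nu},\frac{k\nu}{192}\Big\}\ge\frac{k^{1/3}N^{2/3}}{1024}.$$
Summing over blocks completes the proof. ∎

The offline problem here is maximum-weight independent set in a bipartite graph, which is solvable in polynomial time.

**The Role of Order:** Two sides are also hard for a learner that cannot choose where to begin.

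**Proposition 1.** *Let $k=d=2$ and $T=m^3$ for an integer $m\ge2$. Suppose that $T$ left items are presented in a fixed, known order, and that each must be matched or discarded when presented. There are an arm set and an order for which every policy has regret at least $\frac3{16}T^{2/3}$ for some $\theta^*$.*

*Proof.* Take $\nu=m^2$ disjoint cycles of length $2m$, with edges alternating between plus and minus. Present one left item from each cycle first. By (1), each of these receives its good edge with probability at most $5/8$. If it does not, its cycle ends with fewer than $m$ selected edges or with $m$ bad ones. Either outcome loses at least $1/2=2\varepsilon m$. ∎

With a free order and $2\le d\le T$, let each block consist of $N$ disjoint pairs of items, each joined by a plus and a minus arm, and take $\nu=N$. By (1), at most $5N/8$ good arms per block are selected in expectation. This gives the two-sided lower bound $\Omega(\sqrt{dT})$.

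## Our Algorithm: Probe, Sample or Cluster

Throughout, let
$$H=1+\ln T,\qquad D=d\ln(1+TL^4),\qquad\beta=1+\sqrt{2\ln(2KT^2)}.$$

**Confidence Widths:** We work in phases and estimate each phase from its own samples, following an idea of Auer (2002). Define
$$V=L^{-2}I+\sum aa^\top,\qquad q_a=a^\top V^{-1}a,\qquad\sigma_a=\beta\sqrt{q_a},$$
where the sum is over arms selected so far in the phase. Selections will never depend on rewards from the same phase.

At the end of the phase, let $\hat\theta=V^{-1}\sum a\,(w_a+\eta_a)$. Given the selections, $\langle a,\hat\theta\rangle$ has bias at most $\sqrt{q_a}$ and sub-Gaussian variance proxy at most $q_a$. So with probability at least $1-T^{-2}$,
$$|\langle a,\hat\theta\rangle-w_a|\le\sigma_a\quad\text{for all arms }a.\tag{2}$$

Selecting a set $F$ increases $\ln\det V$ by some amount $\iota(F)\ge\ln(1+q(F))$. As in the usual determinant argument (Abbasi-Yadkori, Pál, and Szepesvári 2011),
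$$\iota(F)\ge\tfrac12\min\{q(F),2\},\qquad\sum_{\text{one phase}}\iota\le D.\tag{3}$$

**Probing:** Given $h\ge1$, a *probe* selects an available arm with $q_a>1/h$. Probes alone suffice to match Theorem 1, although the resulting policy must solve the offline packing problem.

**Proposition 2.** *For every $k\ge1$, some policy has regret at most $4(kD\beta^2)^{1/3}T^{2/3}+1$.*

*Proof.* Probe for as long as possible, then select the best plan under $\hat\theta$. By (3), there are at most $2hD$ probes. Each has loss at most $k$, since an arm can be inserted into an optimal plan by removing at most $k$ others. Under (2), the final plan has gap at most $2\beta T/\sqrt h$. Take $h=(\beta T/(kD))^{2/3}$. If this is below one, the claimed bound exceeds $T$. ∎

**Two Sides:** From now on $k=2$. Set
$$\rho=\Big(\frac{768H^3\beta^2D}T\Big)^{2/5},\qquad h=\lceil\beta^2\rho^{-3/2}\rceil,\qquad J=\lfloor\log_2(1/\rho)\rfloor,\qquad\Delta_j=2^{-j}T.$$
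We may assume $\rho\le1/2$, since otherwise our guarantee is trivial. Note that $J\le H$ and $\Delta_{J+1}<\rho T\le\Delta_J$.

> **Algorithm 1.** Start with estimates $\hat w=0$ and error bounds $\omega=1$. In phase $j=1,\dots,J$, reset $V=L^{-2}I$ and repeat:
>
> 1. Probe for as long as possible.
> 2. Find a plan $M$ maximizing $(\hat w+8\sigma)(M)$, and put $\Gamma=\sigma(M)$.
> 3. If $\Gamma\le\Delta_j$, set $\hat w_a=\langle a,\hat\theta\rangle$ and $\omega=\sigma$, and end the phase.
> 4. Otherwise select the set $F\subseteq M$ returned by Algorithm 2.
>
> After phase $J$, select a plan maximizing $\hat w$.

As in Korkut and Li (2021), the policy forms an optimistic plan for all remaining selections. The new issue is which part of it to carry out. For this we need an observable upper bound on gaps:
$$g(P)=\rho T+\mathrm{opt}(\hat w+\omega)-(\hat w-\omega)(P).$$
We solve the following program over pseudometrics $\ell$ on the items and numbers $c_e\in[0,1]$, $e\in M$:
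$$\begin{aligned}
\Lambda=\max\ &\sum_{e\in M}q_ec_e\\
\text{s.t. }&\sum_{u\text{ left}}\big(c_e-\ell(u_e,u)\big)^+\le hc_e&&\text{for all }e\in M,\\
&\sum_{e\in P}\ell(u_e,v_e)\le Hg(P)&&\text{for all plans }P.
\end{aligned}\tag{4}$$
Zero is feasible because $g\ge0$. The program is a relaxation of random clustering: $c_e$ represents the probability that $u_e$ lies in a cluster, and $\ell$ the probability that two items are separated. Clusters should be small and should split few edges of any good plan.

**Carving:** Take a digraph with nonnegative arc lengths and shortest-path distance $\delta$, together with $m\le T$ centers $b_i$ and radii $r_i\in[0,1]$. Draw $t$ uniformly from $[0,1]$, and independently put $1,\dots,m$ in uniformly random order. Label each node $x$ by the first member of
$$S_t(x)=\{i:\delta(b_i,x)<r_i-t\},$$
or by $0$ if this set is empty. A pseudometric is treated as a complete digraph.

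> **Algorithm 2.** Solve (4).
>
> - *Sample.* If $\Lambda\le\Gamma/h$, return one arm $e\in M$, drawn with probability proportional to $q_e$.
> - *Cluster.* Otherwise carve $\ell$ with centers $u_e$ and radii $c_e/2$. Draw $i$ uniformly from $\{1,\dots,|M|\}$, and return the arms of $M$ whose left item has label $i$. If there are none, repeat this step.

## Our Guarantee

**Theorem 2.** *On every two-sided instance satisfying Assumptions 1–3, Algorithm 1 has*
$$\mathrm{Reg}\le57\rho T+1=\tilde O\big(d^{2/5}T^{3/5}\big).$$
*It solves polynomially many linear programs of polynomial size, and its other work is polynomial in expectation.*

**Smoothed Losses:** We amortize losses using a random perturbation that appears only in the analysis. Give each left item an independent *tax* $\xi_u$, which is uniform on $[0,1]$ with probability $\rho$ and zero otherwise. Define
$$w^\xi_e=w_e-\xi_{u_e},\qquad\overline{\mathrm{loss}}(F)=\mathbb E_\xi\,\mathrm{loss}_{w^\xi}(F).$$
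Let $M^\xi$ be an optimal plan for $w^\xi$, with ties broken by a fixed rule. Taxes only lower weights, and a fixed feasible set pays at most $\rho T/2$ in expectation. Hence
$$\mathbb E_\xi\,\mathrm{gap}_{w^\xi}(P)\le\mathrm{gap}_w(P)+\rho T/2,\qquad\mathbb E_\xi\,\mathrm{gap}_w(M^\xi)\le\rho T/2.\tag{5}$$

Let $X$ and $\bar X$ be the sums of the true and smoothed losses so far. Both are nondecreasing. The same two observations, together with telescoping, give
$$X\le\bar X+\rho T/2.\tag{6}$$
Also, $\mathrm{loss}_{w^\xi}(\{e\})\le3$ for every available arm, because $w^\xi\in[-1,1]$ and inserting $e$ displaces at most two arms.

Call the estimates *valid* if $|\hat w-w|\le\omega$. In that case $g(P)\ge\mathrm{gap}_w(P)+\rho T$, so (5) gives
$$\mathbb E_\xi\,\mathrm{gap}_{w^\xi}(P)\le g(P)\quad\text{for all plans }P.\tag{7}$$
The key lemma, proved in the next section, compares the cost of Algorithm 2 with the information it collects.

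**Lemma 1.** *Suppose that Algorithm 1 reaches step 4 with valid estimates, and let $\bar g=g(M)+\mathbb E_\xi\,g(M^\xi)$. Then the returned set has $q(F)\le2$, and*
$$\mathbb E\,\overline{\mathrm{loss}}(F)\le12H^2h\,(1+\bar g/\Gamma)\,\mathbb E\,q(F).$$

*Proof of Theorem 2.* By (2), all estimates are valid with probability at least $1-1/T$. The complementary event contributes at most $1$ to the regret. We analyze the run up to the first invalid estimate.

*An invariant.* Let $\mathrm{reg}(P)=X+\mathrm{gap}_w(P)$, the total regret if the run is finished with plan $P$. We claim that throughout phase $j$,
$$\omega(P)\le\tfrac12\mathrm{reg}(P)+4\Delta_j\quad\text{for all plans }P.\tag{8}$$
This holds initially, since $\omega(P)\le T$. It survives the selection of a set $F$, because a later plan $P$ corresponds to the earlier plan $P\cup F$, which has the same total regret.

In step 2, the optimality of $M$, validity and (8) give, for every plan $P$,
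$$\begin{aligned}8\sigma(P)&\le8\Gamma+\mathrm{reg}(P)-\mathrm{reg}(M)+\omega(P)+\omega(M)\\&\le8\Gamma+8\Delta_j+\tfrac32\mathrm{reg}(P)-\tfrac12\mathrm{reg}(M).\end{aligned}\tag{9}$$
When the phase ends, $\Gamma\le\Delta_j$, so $\sigma(P)\le2\Delta_j+\frac3{16}\mathrm{reg}(P)$. This implies (8) for $j+1$.

*The cost of one move.* In step 4 we have $\Gamma>\Delta_j\ge\rho T$. Taking $P$ optimal in (9) yields $\mathrm{reg}(M)\le3X+32\Gamma$. By validity and (8),
$$\mathrm{opt}(\hat w+\omega)\le\mathrm{opt}(w)+X+8\Delta_j,\qquad(\hat w-\omega)(P)\ge w(P)-\mathrm{reg}(P)-8\Delta_j.$$
Thus $g(P)\le\rho T+2\,\mathrm{reg}(P)+16\Delta_j$. With (5) and (6), this gives
$$\bar g\le8X+96\Gamma+3\rho T\le8\bar X+103\Gamma.$$
Lemma 1 and (3) now show that, conditionally on the past,
$$\mathbb E\,\overline{\mathrm{loss}}(F)\le24H^2h\Big(104+\frac{8\bar X}{\rho T}\Big)\mathbb E\,\iota(F).\tag{10}$$
A probe also satisfies (10), since its smoothed loss is at most $3$ and it has $\iota\ge1/(2h)$.

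*Summing the moves.* Let $\bar X_\infty$ be the value of $\bar X$ at the end of phase $J$ or at the first invalid estimate, whichever comes first. Sum (10), using $\bar X\le\bar X_\infty$ and $\sum\iota\le JD$. Our parameters satisfy $384H^2hJD\le\rho T$, so
$$\mathbb E\bar X_\infty\le\tfrac{13}2\rho T+\tfrac12\mathbb E\bar X_\infty.$$
Since $\bar X_\infty$ is bounded, $\mathbb E\bar X_\infty\le13\rho T$.

The final plan maximizes $\hat w$. The derivation of (9), with $\sigma=0$ and $j=J+1$, bounds its total regret by $3X+16\Delta_{J+1}$. By (6), the expected regret is at most $39\rho T+\frac32\rho T+16\rho T+1$.

*Computation.* Optimizing over plans is a network flow problem. The last family of constraints in (4) bounds the value of such a problem, so duality replaces it by polynomially many constraints. Every move selects at least one arm. Finally, the proof of Lemma 1 shows that a cluster step takes at most $4h/\rho$ attempts in expectation. ∎

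## The Price of Commitment

Fix a state with $n$ selections remaining. Form a network with two extra nodes $o,o'$ and the following arcs:

- $o\to u$ for each left item and $v\to o'$ for each right item, of capacity one;
- $u_e\to v_e$ for each available arm, of infinite capacity;
- $o'\to o$, of capacity $n$.

Items that belong to no available arm are omitted, here and in (4). Plans correspond to integral circulations. By flow integrality, every fractional matching of total mass at most $n$ is a mixture of plans.

**Lemma 2 (Carving).** *Every node $x$ with label $i\ge1$ has $\delta(b_i,x)<r_i$. The center $b_i$ has a nonzero label with probability at least $r_i$. If $s$ denotes the arc lengths, then every nonnegative circulation $z$ satisfies*
$$\sum_{xy}z_{xy}\,\mathbb P(x,y\text{ have different labels})\le2H\sum_{xy}z_{xy}s_{xy}.$$
*In a pseudometric $\ell$, two points have different labels with probability at most $2H\ell(x,y)$.*

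*Proof.* The first two claims follow from the definition. For real $t$, let
$$\phi_x(t)=\sum_{j=1}^{|S_t(x)|}\frac1j\in[0,H].$$
Given $t$, the labels of $x$ and $y$ differ with probability $|S_t(x)\triangle S_t(y)|/|S_t(x)\cup S_t(y)|$, where $0/0=0$. For an arc $xy$, the union is contained in $S_{t-s_{xy}}(y)$. Since $(b-a)/b\le\sum_{j=a+1}^b1/j$, the probability is at most
$$2\big[\phi_y(t-s_{xy})-\phi_y(t)\big]+\big[\phi_y(t)-\phi_x(t)\big].$$
The first bracket integrates over $[0,1]$ to at most $Hs_{xy}$. The second sums to zero against any circulation. For a pseudometric, use the circulation $x\to y\to x$. ∎

Given a labeling of the items, let $\chi(P)$ count the *split* arms of $P$, those whose two items have different labels.

**Lemma 3 (Clusters).** *Let $\mu\le1$ be weights with optimal plan $M^*$, and let $M$ be any plan. For a labeling by $0,\dots,m$, let $F_i$ be the arms of $M$ whose left item has label $i$. Then*
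$$\sum_i\mathrm{loss}_\mu(F_i)\le2\big(\mathrm{gap}_\mu(M)+\chi(M)+\chi(M^*)\big).$$

*Proof.* Give the right item of each arm in $M$ the label of its left item. Now $M$ has no split arm, and the set $B$ of split arms of $M^*$ has size at most the original $\chi(M)+\chi(M^*)$. Define $F_i^*$ from $M^*$ in the same way as $F_i$. Put $\gamma_i=|F_i|-|F_i^*|$ for $i\ge1$, and $\gamma_0=-\sum_{i\ge1}\gamma_i$.

For $\alpha\in[0,1]^{m+1}$, write $\alpha(x)$ for the coordinate indexed by the label of $x$. Set
$$z_e=\alpha(u_e)\,\mathbf 1[e\in M]+\big(1-\max\{\alpha(u_e),\alpha(v_e)\}\big)\mathbf 1[e\in M^*].$$
Each item has load at most one, and
$$\sum_ez_e\le\alpha_0|M|+(1-\alpha_0)|M^*|+\sum_j\alpha_j\gamma_j.$$
Suppose that $\sum_j\alpha_j\gamma_j=0$ and $\alpha_i=1$. Then $z$ is a mixture of plans, all of which contain $F_i$. Since $\mu\le1$,
$$\mathrm{loss}_\mu(F_i)\le\Psi(\alpha):=\sum_j\alpha_j\big(\mu(F_j^*)-\mu(F_j)\big)+\sum_{e\in B}\alpha(v_e).$$

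For each $i$, choose such a vector as follows. Set $\alpha_i=1$, put $\alpha_j=|\gamma_i|/\sum_l\gamma_l^+$ whenever $\gamma_i\gamma_j<0$, and set the other coordinates to zero. Add these vectors, counting twice those with $\gamma_i=0$. The sum is $2\cdot\mathbf 1$. Losses are nonnegative and $\Psi$ is linear, so
$$\sum_i\mathrm{loss}_\mu(F_i)\le2\Psi(\mathbf 1)=2(\mathrm{gap}_\mu(M)+|B|).\qquad∎$$

The next lemma says that if single arms are expensive under the true weights, then program (4) has a large value, even though the program does not know those weights.

**Lemma 4 (Single arms).** *Suppose that the estimates are valid and that $q_e\le1/h$ on the nonempty plan $M$. With $Q=q(M)$,*
$$\sum_{e\in M}q_e\,\overline{\mathrm{loss}}(\{e\})\le3\Lambda+\frac{4Hg(M)}h+\frac Q{\rho h}.$$

*Proof.* **Step 1: losses are distances.** Fix $\xi$. Give each arm the cost $-w^\xi_e$ and all other arcs cost zero, and consider the residual network of $M^\xi$. It has no negative cycle, and all its nodes are reachable from $o$. Let $p(x)$ be the least cost of a path from $o$ to $x$, and define the reduced lengths
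$$s_{xy}=\mathrm{cost}_{xy}+p(x)-p(y)\ge0.$$
Their distance $\delta$ satisfies $\delta(o,x)=0$ for all $x$.

The difference between a plan $P$ and $M^\xi$ is a nonnegative residual circulation $z^P$ of total length $\mathrm{gap}_{w^\xi}(P)$. By adding a zero-length two-cycle for each arm of $P\cap M^\xi$, we may assume that $z^P$ carries one unit along every arm of $P$. Writing $s_e$ for the length of the arc $u_e\to v_e$, and $\kappa_e=\delta(v_e,u_e)$, we get
$$\sum_{e\in M}s_e\le\mathrm{gap}_{w^\xi}(M),\qquad\mathrm{loss}_{w^\xi}(\{e\})=s_e+\kappa_e.\tag{11}$$
For $e\in M^\xi$, both sides of the identity vanish. For other $e$, it holds because a best plan containing $e$ is obtained by pushing one unit around a shortest simple cycle through $e$.

**Step 2: few items are closer than the repair distance.** We claim that for each $e\in M$,
$$\mathbb E_\xi Z_e\le1/\rho,\qquad\text{where }Z_e=\sum_{u\text{ left}}\big(\kappa_e-\delta(v_e,u)\big)^+.\tag{12}$$

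Fix a left item $u\ne u_e$, and temporarily set $\xi_u=0$. Let $\tau_u$ be the best weight of a plan using $u$, minus the best weight of a plan avoiding $u$. Define $\tau'_u$ in the same way among plans containing $e$, with value $-\infty$ if none of them uses $u$. Neither threshold depends on $\xi_u$, and $\tau_u\le1$.

With the tax restored, forbidding $u$ lowers the optimal weight by $m_u=(\tau_u-\xi_u)^+$. Among plans containing $e$, it lowers the best weight by $m'_u=(\tau'_u-\xi_u)^+$.

Suppose that $\delta(v_e,u)<\kappa_e$, so in particular $e\notin M^\xi$. Take a zero-length path from $o$ to $u_e$ and a shortest path from $v_e$ to $u$. They share no node, since otherwise $\kappa_e\le\delta(v_e,u)$. The second path therefore avoids $o$, and must enter $u$ along a reversed arm. Thus $M^\xi$ uses $u$, and the arc $u\to o$ is residual. For every plan $P$ avoiding $u$, the circulation $z^P$ uses that arc, so $m_u\ge s_{uo}$.

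The two paths, the arm $e$ and the arc $u\to o$ form a simple cycle. Pushing one unit around it gives a plan that contains $e$, avoids $u$, and has gap $s_e+\delta(v_e,u)+s_{uo}$. By (11), $m'_u\le\delta(v_e,u)+s_{uo}-\kappa_e$. Hence
$$\kappa_e-\delta(v_e,u)\le m_u-m'_u\le|I_u|,$$
where $I_u=\{x\in(0,1):\tau'_u<x<\tau_u\}$ and $|I_u|$ is its length. So $Z_e\le\sum_{u\ne u_e}|I_u|$.

If $\xi_u\in I_u$, then every optimal plan uses $u$, and no best plan containing $e$ does. But some best plan containing $e$ differs from $M^\xi$ by at most one simple cycle. That cycle enters $o$ at most once, so it frees at most one left item. Thus $\xi_u\in I_u$ for at most one $u$. Since $I_u$ is independent of $\xi_u$,
$$\rho\sum_{u\ne u_e}\mathbb E|I_u|=\sum_{u\ne u_e}\mathbb P(\xi_u\in I_u)\le1.$$
This proves (12).

**Step 3: long repairs give a solution of (4).** Let $r_e$ be the smaller of $\kappa_e$ and the $h$-th smallest distance from $v_e$ to a left item, taking the latter to be infinite if it does not exist. Then $r_e\le3$, fewer than $h$ left items have $\delta(v_e,u)<r_e$, and
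$$\kappa_e\le r_e+Z_e/h.\tag{13}$$

Draw $\xi$, and carve its residual network with lengths $s/3$, centers $v_e$ and radii $r_e/3$ for $e\in M$. Over both sources of randomness, define
$$\ell(x,y)=\mathbb P(x,y\text{ have different labels}),\qquad c_e=\mathbb P(u_e\text{ has a nonzero label}).$$
The function $\ell$ is a pseudometric.

The quantity $c_e-\ell(u_e,u)$ is at most the probability that $u_e$ and $u$ share a nonzero label. Each such label covers fewer than $h$ left items, so the first constraint in (4) holds. Applying Lemma 2 to $z^P$, and then (7), gives
$$\sum_{e\in P}\ell(u_e,v_e)\le\tfrac{2H}3\,\mathbb E_\xi\,\mathrm{gap}_{w^\xi}(P)\le Hg(P)$$
for every plan $P$. Hence $(\ell,c)$ is feasible, and $\sum_eq_ec_e\le\Lambda$.

Finally, $v_e$ has a nonzero label with probability at least $\mathbb E r_e/3$, so $\mathbb E r_e\le3c_e+3\ell(u_e,v_e)$. As $q_e\le1/h$,
$$\sum_{e\in M}q_e\,\mathbb E r_e\le3\Lambda+3Hg(M)/h.$$
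Combining this with (7) and (11)–(13) proves the lemma. ∎

*Proof of Lemma 1.* No probe is possible in step 4, so $q_e\le1/h$ on $M$. Cauchy–Schwarz gives $Q\ge\Gamma^2/(\beta^2T)$. Since $\Gamma\ge\rho T$, $\beta\ge1$ and $h^2\ge\beta^4\rho^{-3}$,
$$\frac{\Gamma T}{hQ^2}\le h,\qquad\frac T{\rho hQ}\le h.\tag{14}$$

*Sample.* Here $q(F)\le1$ and $\mathbb E\,q(F)=\sum_eq_e^2/Q\ge Q/T$. Lemma 4, the condition $\Lambda\le\Gamma/h$ and (14) give
$$\frac{\mathbb E\,\overline{\mathrm{loss}}(F)}{\mathbb E\,q(F)}\le\frac{(3\Gamma+4Hg(M))T}{hQ^2}+\frac T{\rho hQ}\le4Hh\,(1+\bar g/\Gamma).$$

*Cluster.* If $c_e>0$, every left item at distance less than $c_e/2$ from $u_e$ contributes more than $c_e/2$ to the first constraint of (4). So $|F|\le2h$ and $q(F)\le2$.

Consider one attempt, and allow its outcome $F$ to be empty. By Lemma 2,
$$|M|\,\mathbb E\,q(F)\ge\sum_eq_ec_e/2>\frac\Gamma{2h}.\tag{15}$$
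Lemma 2 and the second constraint of (4) give $\mathbb E\chi(P)\le2H^2g(P)$ for every plan $P$. The labeling is independent of $\xi$. Applying Lemma 3 with $\mu=w^\xi$, and using (7), we obtain
$$|M|\,\mathbb E\,\overline{\mathrm{loss}}(F)\le2g(M)+4H^2\bar g\le6H^2\bar g.$$
The ratio of the two expectations is at most $12H^2h\bar g/\Gamma$. Conditioning on $F\ne\emptyset$ leaves it unchanged, since the empty set contributes zero to both.

By (15) and $q(F)\le2$, an attempt succeeds with probability at least $\rho/(4h)$. This last fact does not require valid estimates. ∎

## Conclusion

When arms share disposable items, the cost of learning depends on the structure of the sharing. With three or more sides, the worst-case regret exponent is $2/3$ up to logarithms, and probing followed by commitment is optimal. With two sides and control over the order of selections, the exponent is at most $3/5$. Whether it is $1/2$ remains open, as does the extension of Theorem 2 to nonbipartite graphs.
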